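# ON THE CONVERGENCE OF THE BASEPOINT OF STATISTICAL SEARCH FOR ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Creeping random search is considered, with a step density proportional to $\exp(-|z|^p)$ and a deterministic nonincreasing sequence of scales. The question is whether the best point itself converges when the minimizers are not isolated. In dimension $n\ge2$, a sequence of scales giving convergence with probability one (WP1) to a single global minimizer, for every real-analytic function with bounded sublevel sets and every start, exists if and only if $p<2$. The Gaussian law just fails. The set of minimizers may have arbitrary singularities, and analytic constraints are allowed. For every $p$, a suitable vanishing admixture of global trials also gives convergence. Analyticity cannot be weakened to infinite differentiability. The proof combines resolution of singularities with a time reversal of the successive improvements.

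**INTRODUCTION:** Random search for the minimum of $Q$ keeps the best point found so far, the basepoint $w_j$. The classical theorems [1-3] give conditions under which $Q(w_j)$ tends to the minimum. Devroye [1] also treats several other functions of the state, but not $w_j$ itself. If the minimizers form a curve or a surface, the value may converge while the basepoint wanders forever.

The natural remedy is to shrink the steps, but a search whose steps shrink too quickly is caught by local minima. For Gaussian steps of scale $\sigma_j$ in a domain of diameter $d$, the condition for global convergence in [1, eq. (51)] is

$$(1)\qquad \sum_j \sigma_j^{-n}\exp(-d^2/\sigma_j^2)=\infty .$$

Can the scale decrease slowly enough to find the global minimum, yet quickly enough to bring the basepoint to rest?

A rough count suggests the answer. Let the step density be proportional to $\exp(-|z|^p)$ and let $\sigma_j=(\log j)^{-\gamma}$. Escape from all traps calls for $\gamma<1/p$. The basepoint moves about $\log j$ times in $j$ iterations, so its $k$-th move has length about $k^{-\gamma}$. If the moves cancel like those of a symmetric random walk, convergence calls for $\gamma>1/2$. The two demands are compatible exactly when $p<2$.

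The main task is to prove this cancellation. The moves are not symmetric, because they are drawn toward places where the sublevel set is thick. Near a singular point of the set of minimizers there is no tangent space in which to compute this drift. Theorem 1 below handles all real-analytic functions with bounded sublevel sets without computing it.

The closest results on the iterates are local. For evolution strategies with adaptive variance, Glasmachers [4] gives conditions for a critical limit point, and Gissler [5] studies linear convergence from a start near a local minimum. Rudolph [6] shows that such adaptation can destroy global convergence. For gradient methods on analytic functions, the Łojasiewicz inequality gives convergence to a single critical point, which need not be a global minimizer [7,8]. Heavy-tailed steps have long been used to leave local minima faster [9]. Their role in making the basepoint converge appears to be new.

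Two ideas are borrowed. Volumes of sublevel sets are computed by resolution of singularities, as in [10-12]. The cancellation of a drift between a forward and a backward martingale is due to Lyons and Zheng [13]; see Peyre [14] for reversible chains. The present chain only goes downhill, and inequality (9) takes the place of reversibility.

**DESCRIPTION OF THE ALGORITHM:** Let $W=\{w\in\mathbb R^n: R_1(w)\ge0,\dots,R_r(w)\ge0\}$, with $W=\mathbb R^n$ if $r=0$. The pair $(Q,W)$ is called an *analytic problem* if:

- $Q,R_1,\dots,R_r$ are nonconstant and real-analytic on $\mathbb R^n$;
- $W$ is nonempty and is the closure of its interior;
- $W\cap\{Q\le q\}$ is bounded for every $q$.

Write $q_{min}=\min_WQ$. Let $g_B$ be a bounded probability density (pdf) that is bounded away from zero on compact subsets of $W$. Let $\xi_0,\xi_1,\dots$ be independent with pdf

$$(2)\qquad f(z)=c_{n,p}\exp(-|z|^p),\qquad p>0 .$$

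Starting from a given $w_0\in W$, iteration $j$ has two parts.

1°) With probability $\alpha_j$ the trial point $w^*_{j+1}$ is drawn from $g_B$ (a *global step*). Otherwise $w^*_{j+1}=w_j+\sigma_j\xi_j$ (a *creeping step*).

2°) If $w^*_{j+1}\in W$ and $Q(w^*_{j+1})<Q(w_j)$, then $w_{j+1}=w^*_{j+1}$, which is called a *move*. Otherwise $w_{j+1}=w_j$.

This is the mixture of [1, eq. (17)], with a new trial at every iteration. The positive results concern the scales

$$(3)\qquad \sigma_j=\sigma(\log j)^{-\gamma}\quad(j\ge2),\qquad\sigma_0=\sigma_1=\sigma_2,\qquad \sigma,\gamma>0,$$

together with one of the conditions

$$(4a)\quad \alpha_j=0\ \text{ and }\ \gamma p<1;\qquad\qquad(4b)\quad \alpha_j=\exp\big(-\sqrt{\log(j+1)}\big).$$

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem, the start and the parameters of the search. Lebesgue measure is written vol, and

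$$\operatorname{osc}(\psi,\rho)=\sup\{|\psi(x)-\psi(y)|:|x-y|\le\rho\}.$$

**DEFINITION OF THE FLATTEST MINIMIZERS:** The search only compares values, so $Q$ may be replaced by a strictly increasing function of $Q$. For the exponent $\lambda$ given by Lemma 1, put

$$v=(Q-q_{min})^\lambda\ \text{ on }W,\qquad v=\infty\ \text{ off }W,\qquad V_\psi(t)=\int_{\{v<t\}}\psi(x)\,dx .$$

**Lemma 1:** For every analytic problem there are $\lambda>0$, $\varepsilon\in(0,1)$ and a nonempty compact set $S$ of global minimizers with the following properties. For all sufficiently small $t,u>0$, uniformly over Borel functions $\psi:\mathbb R^n\to[0,1]$,

$$(5)\qquad \operatorname{vol}\{v<t\}\le t\log^n(1/t),$$

$$(6)\qquad \operatorname{vol}\{x: v(x)<t,\ \operatorname{dist}(x,S)>t^\varepsilon\}\le t^{1+\varepsilon},$$

$$(7)\qquad \operatorname{vol}\{x: v(x)<t,\ |x-z|\le\rho\}\ge\rho^Ct\qquad(z\in S,\ t^\varepsilon\le\rho\le\tfrac12),$$

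$$(8)\qquad \frac{V_\psi(t)}t\le\frac{V_\psi(u)}u+\operatorname{osc}(\psi,t^\varepsilon)\log^n(1/t)+t^\varepsilon\qquad(u\le t),$$

$$(9)\qquad \int_{\{u<v<\sqrt u\}}\psi(x)\frac{u^2}{v(x)^2}\,dx\le V_\psi(u)+2u\Delta,$$

where $\Delta=\operatorname{osc}(\psi,u^{\varepsilon/2})\log^n(1/u)+u^{\varepsilon/2}$.

**Proof:** Hironaka's theorem [10] is used in the following form ([11], [12, Theorem 2.3]). Let $\Phi\not\equiv0$ be real-analytic near a zero $z$. There are a neighborhood $U$ of $z$, an $n$-dimensional analytic manifold $M$ and a proper analytic map $\phi:M\to U$ that is an isomorphism over $\{\Phi\ne0\}$. Every point of $M$ over $\{\Phi=0\}$ is the origin of coordinates in which $\Phi\circ\phi$ and $\det D\phi$ are monomials times nonvanishing analytic functions.

Apply this to $\Phi=(Q-q_{min})R_1\cdots R_r$ at every global minimizer. By unique factorization, each factor of $\Phi\circ\phi$ is locally a monomial times a nonvanishing function, so it has constant sign on each open orthant. For the factor $Q-q_{min}$, absorb the nonvanishing function, up to sign, into a coordinate with positive exponent. Keep the orthants that are mapped into $W$, and rescale them to unit cubes.

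Compactness, properness and partitions of unity now give finitely many analytic charts $\phi:[0,1]^n\to W$, each injective on the open cube, with smooth weights $\chi\ge0$. In multi-index notation,

$$Q(\phi(y))-q_{min}=ay^k,\qquad|\det D\phi(y)|=b(y)y^h,$$

where $a>0$, $k\neq0$, and $b$ is analytic and positive on the closed cube. For Borel $\psi\ge0$ vanishing outside a fixed neighborhood of the global minimizers,

$$(10)\qquad\int_W\psi\,dx=\sum_{\text{charts}}\int_{[0,1]^n}\psi(\phi(y))\,\chi(y)\,b(y)\,y^h\,dy .$$

There is at least one chart, since $W$ is the closure of its interior.

Let $\lambda$ be the least of the ratios $(h_i+1)/k_i$ over all charts and coordinates. In each chart let $I$ be the set, possibly empty, of coordinates attaining $\lambda$. Let $S$ be the union over all charts of the images of the faces $\{y_i=0\}$, $i\in I$.

Fix a chart and let $Y$ have pdf proportional to $y^h$. The variables $\tau_i=-\lambda k_i\log Y_i$ are independent and exponential, or zero if $k_i=0$. Their means equal 1 for $i\in I$ and are less than 1 otherwise. With $s=\log(a^\lambda/t)$, the event $\{v(\phi(Y))<t\}$ is $\{\sum\tau_i>s\}$. Its probability is at most $Ct\log^{n-1}(1/t)$, which gives (5).

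For a small fixed $\eta>0$, Chernoff's bound gives

$$(11)\qquad\operatorname{Prob}\Big\{\sum_{i\notin I}\tau_i>(1-\eta)s\Big\}\le Ct^{1+\eta}.$$

Let $\mathcal G$ be the part of $\{\sum\tau_i>s\}$ outside this event. On $\mathcal G$ the largest $\tau_i$ with $i\in I$ exceeds $\eta s/n$, so the corresponding $Y_i$ is at most $Ct^c$. Thus $\operatorname{dist}(\phi(Y),S)\le Ct^c$, and (6) follows for all small $\varepsilon$.

For (7), write $z=\phi(y^0)$ with $y_i^0=0$ and $i\in I$. Consider the event that $\tau_i>s$ and $|Y_l-y_l^0|\le c\rho$ for all $l\ne i$. Its probability is at least $c\rho^Ct$. If $c$ and $\varepsilon$ are small, its image lies in the set in (7). Since $\phi$ is injective and $b$ is bounded below, (7) follows.

For (8), transform $\mathcal G$ by adding $\log(t/u)$ to the largest $\tau_i$ with $i\in I$. That coordinate remains the largest, so this piecewise translation is injective off a null set. It multiplies the joint pdf of $(\tau_i)_{i\in I}$ by $u/t$, maps $\mathcal G$ into $\{v(\phi(Y))<u\}$, and displaces $Y$ by at most $Ct^c$. With $\Psi=(\psi\circ\phi)\chi b$, therefore,

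$$E\{\Psi(Y);\mathcal G\}\le\frac tu\,E\{\Psi(Y);v(\phi(Y))<u\}+C\big(\operatorname{osc}(\psi,Ct^c)+t^c\big)\,t\log^{n-1}(1/t).$$

Add the contribution of (11), sum over the charts by (10), and take $\varepsilon$ small. This gives (8).

Finally, (8) shows that $V_\psi(t)\le\beta t$ on $[u,\sqrt u]$, where $\beta=V_\psi(u)/u+\Delta$. The function $V_\psi$ is continuous, because the level sets of $Q$ are null. Integration by parts gives

$$\int_u^{\sqrt u}\frac{dV_\psi(t)}{t^2}\le\frac\beta{\sqrt u}-\frac{V_\psi(u)}{u^2}+2\beta\Big(\frac1u-\frac1{\sqrt u}\Big)\le\frac{V_\psi(u)+2u\Delta}{u^2},$$

which is (9). ∎

**Remark:** By (5)-(7), $S$ consists of the points all of whose neighborhoods meet $\{v<t\}$ in volume $t^{1+o(1)}$. It is therefore independent of the charts. Its points are called the *flattest minimizers*. The number $\lambda$ is the real log canonical threshold of [12].

**THE BASEPOINT AND ORDER STATISTICS:** Put $v_j=v(w_j)$. This is the least of $v(w_0),v(w_1^*),\dots,v(w_j^*)$, so it can be estimated as in [1, eq. (44)].

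**Lemma 2:** For an analytic problem with $Q(w_0)>q_{min}$, assume (3) and either (4a) or (4b). There is a constant $A\ge1$ such that WP1, for all large $j$,

$$(12)\qquad|\log(jv_j)|\le A\log\log j,$$

$$(13)\qquad\operatorname{dist}(w_j,S)\le j^{-\varepsilon/4},$$

$$(14)\qquad\text{any move at iteration }j\text{ is a creeping step of length at most }\sigma_j(\log\log j)^{2/p}.$$

**Proof:** Given the past, the pdf of $w^*_{j+1}$ is at most $(\log j)^C$ everywhere. By (4a) or (4b), it is at least $j^{-o(1)}$ on the compact set $\{v\le v_0\}$. Both bounds are deterministic. Each "eventually" below follows from the Borel-Cantelli lemma.

Let $t_j=j^{-1}(\log j)^{-A}$. By (5), $\sum\operatorname{Prob}\{v(w^*_{j+1})<t_j\}<\infty$ for large $A$. Since $v_j>0$ WP1 and $t_j$ decreases to zero, $v_j\ge t_j$ eventually.

Let $u_j=j^{-1+\varepsilon/3}$. By (7), $\operatorname{vol}\{v<u_j\}\ge cu_j$. The trials between $j/2$ and $j$ then give

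$$\operatorname{Prob}\{v_j\ge u_j\}\le\exp(-j^{\varepsilon/3-o(1)}),$$

so $v_j<u_j$ eventually.

The series $\sum u_i^{1+\varepsilon}(\log i)^C$ converges. By (6), eventually every accepted trial $w^*_{i+1}$ lies within $u_i^\varepsilon\le i^{-\varepsilon/2}$ of $S$. Let $i$ be the iteration of the last move before $j$. Then $i\to\infty$ with $j$, and $t_{i+1}\le v_{i+1}=v_j<j^{-2/3}$. Hence $i\ge\sqrt j$ for large $j$, which proves (13).

Now let $t=(\log j)^A/j$ and $j/2\le i<j$. If $\operatorname{dist}(w_i,S)\le\sigma_i$, apply (7) with $\rho=\sigma_i$ at the nearest point of $S$. The conditional probability that $v(w^*_{i+1})<t$ is then at least $t(\log j)^{-C}$, with $C$ independent of $A$. Consequently

$$\operatorname{Prob}\{v_j\ge t,\ \operatorname{dist}(w_i,S)\le\sigma_i\text{ for }j/2\le i<j\}\le\exp\big(-\tfrac13(\log j)^{A-C}\big).$$

This is summable for $A>C+1$. Together with (13), it completes (12).

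By (5), the probability of reaching $\{v<(\log j)^A/j\}$ at iteration $j$ by a step of a kind excluded in (14) is at most

$$j^{-1}(\log j)^C\big(\alpha_j+\exp(-(\log\log j)^2)\big).$$

This is summable, so (14) follows from (12). ∎

**RANDOM SEARCH UNDER TIME REVERSAL:** Lemma 2 confines the basepoint to shrinking neighborhoods of $S$. It remains to control the motion along $S$.

**Theorem 1:** Assume (3) with $\gamma>1/2$, and either (4a) or (4b). For every analytic problem and every $w_0\in W$ with $Q(w_0)>q_{min}$, the basepoint converges WP1 to a random point $w_\infty\in S$. Moreover, WP1,

$$(15)\qquad|w_j-w_\infty|=O\big((\log j)^{1/2-\gamma}(\log\log j)^{6+3/p}\big).$$

**Proof:** Let $L$ be a large power of 2, and let $J$ be the block of times from $\lceil e^L\rceil$ to $\lceil e^{2L}\rceil$. Let $\mathcal E$ be the event that (12)-(14) hold throughout $J$. Constants do not depend on $L$. Put

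$$s(x)=\log\frac1{v(x)},\qquad\ell=L^{-\gamma}(\log L)^{3/p},\qquad\delta=\frac{(\log L)^5}L,$$

$$D=\{x\in W:\ L/2\le s(x)\le3L,\ \operatorname{dist}(x,S)\le L^{-\gamma}\}.$$

1°) *Two kernels.* By (12), $\log j$ is close to $s(w_j)$, so the clock can be replaced by the level. For $x\in D$ define

$$F(x,y)=\exp\big(-|y-x|^ps(x)^{\gamma p}/\sigma^p\big)\,\mathbf 1\{|y-x|\le\ell\},$$

$$G(x)=\int_{\{v<v(x)\}}F(x,y)\,dy,\qquad\pi(x)=\frac{G(x)}{v(x)^2}.$$

The downhill and uphill kernels are

$$K(x,y)=\frac{F(x,y)}{G(x)}\mathbf 1\{v(y)<v(x)\},$$

$$\hat K(x,y)=\frac{F(x,y)}{G(x)}\,\frac{v(x)^2}{v(y)^2}\,\mathbf 1\{v(x)<v(y)<\sqrt{v(x)}\}.$$

One has $F(x,y)\ge c$ for $|y-x|\le2L^{-\gamma}$. Hence (5), and (7) with $\rho=L^{-\gamma}$, give

$$(16)\qquad L^{-C}\le G/v\le L^C\ \text{ on }D,\qquad\Pi:=\int_D\pi\,dx\le L^C .$$

For the last bound, split $D$ into shells $m\le s<m+1$ and apply (5) to each.

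For $\theta\in\mathbb R^n$ with $|\theta|\le1/\ell$, put

$$Z_\theta(x)=\int K(x,y)e^{\theta\cdot(y-x)}dy\ \in[1/e,\,e].$$

The function $\psi(y)=F(x,y)e^{\theta\cdot(y-x)-1}$ takes values in $[0,1]$. On the ball $|y-x|\le\ell$ it is Hölder with exponent $\min(p,1)$ and constant $L^C$. For $|y-x|\ge\ell/2$ it is at most $\exp(-c(\log L)^3)$. Thus $\operatorname{osc}(\psi,e^{-\varepsilon L/4})$ tends to zero faster than any power of $1/L$. By (16), the error terms of (8) and (9) at level $v(x)$ remain this small after normalization by $G(x)$.

Inequality (8), with $\theta=0$, $t=v(x)$ and $u=t/2$, now shows that $K(x,\cdot)$ gives mass at least $1/3$ to $\{v<v(x)/2\}$. Hence

$$(17)\qquad\int K(x,y)\frac{v(y)}{v(x)}\,dy\le\frac56 .$$

Inequality (9), with $u=v(x)$, gives

$$(18)\qquad\int\hat K(x,y)e^{\theta\cdot(y-x)}dy\le e^\delta Z_\theta(x).$$

2°) *Comparison with the search.* Call a path $(x_0,\dots,x_T)$ *admissible* if all its points lie in $D$ and

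$$|x_{i+1}-x_i|\le\ell,\qquad0<s(x_{i+1})-s(x_i)\le4A\log L\qquad(0\le i<T).$$

Let $\mu_T$ be the measure on admissible paths with density $\pi(x_0)\prod_{i<T}K(x_i,x_{i+1})$.

Let $X_0,X_1,\dots$ be the successive distinct basepoints during $J$. On $\mathcal E$ they form an admissible path. It will be shown that, for every Borel set $\Gamma$ of paths,

$$(19)\qquad\operatorname{Prob}\{\mathcal E,\ X_T\text{ exists},\ (X_0,\dots,X_T)\in\Gamma\}\le L^Ce^{2\delta T}\mu_T(\Gamma).$$

On $\mathcal E$ the point $X_0$ is one of the first $\lceil e^L\rceil$ trial points, so its law restricted to $\mathcal E$ has density at most $e^LL^C$. Also $v(X_0)\le e^{-L}L^C$ on $\mathcal E$. By (16), that density is at most $L^C\pi$.

If $|z|\le\ell$, $s,s'\in[L/2,3L]$ and $|s-s'|\le4A\log L$, the mean value theorem gives

$$(20)\qquad|z|^p\,\big|s^{\gamma p}-(s')^{\gamma p}\big|/\sigma^p\le C(\log L)^4/L\le\delta .$$

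Suppose that the basepoint is $x\in D$ and that its next move is a creeping step at iteration $j\in J$. The conditional pdf of the new point is proportional to

$$\exp\big(-|y-x|^p(\log j)^{\gamma p}/\sigma^p\big)\,\mathbf 1\{v(y)<v(x)\}.$$

Only times with $|\log j-s(x)|\le4A\log L$ and points with $|y-x|\le\ell$ are compatible with $\mathcal E$. For these, (20) shows that the displayed function is at most $e^\delta G(x)K(x,y)$, while its integral over all $y$ is at least $e^{-\delta}G(x)$. The conditional pdf is thus at most $e^{2\delta}K(x,y)$, a bound free of $j$. Averaging over the time of each move in turn proves (19).

3°) *The number of moves.* On admissible paths $v(x_T)/v(x_0)\ge e^{-3L}$. By (17), the total mass of $\mu_T$ is at most $e^{3L}(5/6)^T\Pi$. Taking $T=20L$ in (19) gives, for large $L$,

$$(21)\qquad\operatorname{Prob}\{\mathcal E,\ X_{20L}\text{ exists}\}\le e^{-L/2}.$$

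4°) *Cancellation of the drift.* For consecutive points $x,y$ of an admissible path, $v(y)<v(x)<\sqrt{v(y)}$. By (20),

$$\pi(x)K(x,y)=\frac{F(x,y)}{v(x)^2}\le e^\delta\frac{F(y,x)}{v(x)^2}=e^\delta\pi(y)\hat K(y,x).$$

The density of $\mu_T$ is therefore at most

$$(22)\qquad e^{\delta T}\pi(x_T)\prod_{i=1}^T\hat K(x_i,x_{i-1}).$$

Let $1\le T\le20L$ and $|\theta|=1/(\ell\sqrt L)$. Put

$$P_+=\prod_{i=0}^{T-1}Z_\theta(x_i),\qquad P_-=\prod_{i=1}^TZ_{-\theta}(x_i).$$

Integration in the order $x_T,\dots,x_0$ gives the first inequality below. Integration in the order $x_0,\dots,x_T$, using (22) and then (18) with $-\theta$, gives the second:

$$(23)\qquad\int\frac{e^{\theta\cdot(x_T-x_0)}}{P_+}\,d\mu_T\le\Pi,\qquad\int\frac{e^{\theta\cdot(x_T-x_0)}}{P_-}\,d\mu_T\le e^{2\delta T}\Pi .$$

Hoeffding's lemma states that $Ee^\zeta\le\exp(E\zeta+b^2/2)$ when $|\zeta|\le b$. Apply it to $\pm\theta\cdot(y-x)$ under $K(x,\cdot)$. The two means cancel, leaving

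$$Z_\theta(x)Z_{-\theta}(x)\le e^{|\theta|^2\ell^2}=e^{1/L}.$$

The two unmatched end factors are at most $e$ each, so $P_+P_-\le e^{22}$. By (23) and the Cauchy-Schwarz inequality,

$$(24)\qquad\int e^{\theta\cdot(x_T-x_0)}d\mu_T\le e^{11+\delta T}\,\Pi .$$

5°) *Summation over the blocks.* Apply Markov's inequality to (24), with $\theta$ along each of the $2n$ signed coordinate directions. Sum over $T\le20L$ and use (19) and (21). The probability that $\mathcal E$ holds and that some $X_T$ is farther than $\ell\sqrt L(\log L)^6$ from $X_0$ is at most

$$L^C\exp\big(60(\log L)^5-(\log L)^6/\sqrt n\big)+e^{-L/2}.$$

This is summable over the powers of 2. By Lemma 2, WP1 the event $\mathcal E$ holds for all large $L$. Hence, WP1 and for all large $L$, the basepoint stays within $L^{1/2-\gamma}(\log L)^{6+3/p}$ of $X_0$ throughout $J$.

Consecutive blocks share an endpoint, and $\gamma>1/2$. Summing these bounds proves convergence and (15). By (13), the limit lies in $S$. ∎

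**RELATED PROPERTIES OF DIVERGENCE:** Under (4a), the condition $\gamma>1/2$ cannot be relaxed. The obstruction applies to adaptive scales as well.

**Theorem 2:** Let $n\ge2$, $p>0$, $\alpha_j=0$ and

$$(25)\qquad Q(w)=(|w|^2-1)^2 .$$

Let $W$ be $\mathbb R^n$ or a closed ball of radius greater than 1 about the origin, and let $|w_0|\notin\{0,1\}$. Let $\sigma_0\ge\sigma_1\ge\dots>0$, where $\sigma_j$ may depend on the history before iteration $j$. Then, WP1 on the event $\sum_{j\ge1}\sigma_j^2/j=\infty$, the basepoint does not converge.

**Proof:** Put $\rho_j=\big||w_j|^2-1\big|$ and $\omega_j=w_j/|w_j|$. WP1 no $|w_j|$ equals 0 or 1. Since $\rho_j$ does not increase, $|w_j|$ stays in a random compact subinterval of $(0,\infty)$. It suffices to show that $\omega_j$ diverges. In this proof $c$ may depend on the sample path, but not on $j$.

By symmetry about the axis $\omega_j$,

$$E\{\omega_{j+1}\mid\text{past}\}=(1-a_j)\omega_j,\qquad a_j=\tfrac12E\{|\omega_{j+1}-\omega_j|^2\mid\text{past}\}.$$

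Thus $\omega_j+\sum_{i<j}a_i\omega_i$ is a martingale with bounded increments. WP1 no coordinate of such a martingale tends to $+\infty$ or to $-\infty$ [15, Ch. 4]. Some coordinate would do so if $\omega_j$ converged and $\sum a_j=\infty$. It remains to prove that $\sum a_j=\infty$.

Consider the points $r\omega$, with $|\omega|=1$, for which $r$ lies strictly between $|w_j|$ and 1 and

$$\big|r-|w_j|\big|\le\sigma_j,\qquad\frac{\sigma_j}{2\sigma_0}\le|\omega-\omega_j|\le\frac{\sigma_j}{\sigma_0}.$$

All of them would be accepted. They fill a volume of at least $c\,\sigma_j^{n-1}\min(\rho_j,\sigma_j)$, and the trial pdf there is at least $c\,\sigma_j^{-n}$. Therefore

$$(26)\qquad a_j\ge c\,\sigma_j\min(\rho_j,\sigma_j).$$

The part of any sphere inside a ball of radius $b$ has area at most $Cb^{n-1}$, so the integrals of $f$ over spheres are uniformly bounded. Hence $|w^*_{j+1}|$ has conditional pdf at most $C/\sigma_j$. The conditional distribution function of $\rho^*_{j+1}=\big||w^*_{j+1}|^2-1\big|$ is thus continuous, and its value at $\rho$ is at most $C\rho/\sigma_j$.

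Let $U_{j+1}$ be the value of this distribution function at $\rho^*_{j+1}$. The $U_j$ are independent and uniform on $[0,1]$, and $\rho^*_{j+1}\ge\sigma_jU_{j+1}/C$. Put $m_j=\min(U_1,\dots,U_j)$. Since the scales do not increase, $\rho_j\ge\min(\rho_0,\sigma_jm_j/C)$. Then (26) gives $a_j\ge c\,\sigma_j^2m_j$.

The number $m_j$ is the conditional probability that $U_{j+1}$ is a record low. WP1 the number of records up to time $j$ is asymptotic to $\log j$ [16]. By Lévy's extension of the Borel-Cantelli lemma [15, Ch. 4], it is also asymptotic to $\sum_{i\le j}m_i$. Hence $\sum_{i\le j}m_i\ge c\sum_{i\le j}1/i$ for all $j\ge1$. Summation by parts against the nonincreasing weights $\sigma_j^2$ gives $\sum a_j\ge c\sum\sigma_j^2/j=\infty$. ∎

**Corollary:** Let $n\ge2$ and $\alpha_j=0$. A deterministic nonincreasing sequence $\sigma_j>0$ for which $w_j$ converges WP1 to a global minimizer, for every analytic problem and every start, exists if and only if $p<2$. For $p\ge2$, every such sequence fails on one of two fixed quartic polynomials on $\mathbb R^n$, for a nonempty open set of starts.

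**Proof:** If $p<2$, use Theorem 1 with $1/2<\gamma<1/p$. A search started at a global minimizer never moves.

Let $p\ge2$. If $\sum\sigma_j^2/j=\infty$, the search fails on (25). Otherwise, monotonicity gives

$$(27)\qquad\sigma_j^2\log j\le C\sum_{\sqrt j\le i\le j}\sigma_i^2/i\longrightarrow0 .$$

For every $d>0$, the probabilities $\operatorname{Prob}\{|\sigma_j\xi_j|>d\}\le C\exp(-\tfrac12(d/\sigma_j)^p)$ are then summable, and each is less than 1. With positive probability, no step is ever longer than $d$.

The polynomial $3x_1^4-4x_1^3-12x_1^2+x_2^2+\dots+x_n^2$ has a strict local minimum at $z=(-1,0,\dots,0)$ that is not global. Take $d$ small. Start so close to $z$ that the initial value is below all values on the shell $d\le|x-z|\le2d$. With positive probability the basepoint never leaves the ball $|x-z|<d$. ∎

**Remark 1:** The implication leading to (27) holds path by path, and (27) makes the series (1) converge. Thus, for Gaussian steps and any adaptive nonincreasing scale, the basepoint in Theorem 2 diverges WP1 on the event that (1) holds for some $d>0$.

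**Remark 2:** If $S$ is finite, (13) and (14) already imply convergence, without the condition $\gamma>1/2$. This covers $n=1$, so the restriction $n\ge2$ is needed.

**Theorem 3:** Let $W=\mathbb R^n$. For every $p$, every $w_0$ and all deterministic sequences $\sigma_j>0$ and $\alpha_j\in[0,1]$, there is a $C^\infty$ function with bounded sublevel sets on which $w_j$ converges to a global minimizer with probability less than 1.

**Proof:** Suppose not. Let $z_1,z_2,\dots$ alternate between two distinct points other than $w_0$. Let $H_0\ge1$ be smooth, tend to infinity at infinity, and equal 1 near both points. Put $N_0=0$.

At stage $k$, choose a closed ball $B_k$ about $z_k$, of radius less than $|z_1-z_2|/(3k)$, that misses $w_0$ and on which $H_{k-1}$ is constant. Take it so small that the first $N_{k-1}$ trials hit it with probability less than $2^{-k}$, whatever the function searched. This is possible because each trial pdf has a bound depending only on the iteration.

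Lower $H_{k-1}$ in the interior of $B_k$ to a smooth function $H_k\ge2^{-k}$ that equals $2^{-k}$ near $z_k$. All minimizers of $H_k$ are interior to $B_k$. By the supposition, there is $N_k>N_{k-1}$ such that the search on $H_k$ satisfies $\operatorname{Prob}\{w_{N_k}\notin B_k\}<2^{-k}$.

The limit $H=\lim H_k$ equals $H_k$ outside $\bigcup_{l>k}B_l$. For the search on $H$, therefore, $\operatorname{Prob}\{w_{N_k}\notin B_k\}\le2^{1-k}$. So WP1 both $z_1$ and $z_2$ are limit points of $w_j$.

The function $H$ is continuous, vanishes exactly at $z_1$ and $z_2$, and is smooth elsewhere. Let $\kappa_l$ be smooth, zero on $(-\infty,1/l]$, and strictly increasing to infinity beyond $1/l$. Each $\kappa_l\circ H$ is smooth. If $c_l>0$ decreases fast enough, so is $Q=\sum c_l\,\kappa_l\circ H$. This $Q$ has bounded sublevel sets and orders the points exactly as $H$ does. The search on $Q$ therefore diverges, a contradiction. ∎

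**EXAMPLES:** The choice $p=1$, $\gamma=3/4$, $\alpha_j=0$ satisfies the conditions of Theorem 1 and requires no knowledge of the problem. It applies to a linear function on a bounded, full-dimensional polytope with a whole face of optimal points. It also applies to nonconstant least-squares criteria with analytic models and parameters in a ball, where redundant parameters often produce singular sets of minimizers.

For $Q(x,y)=x^2y^4$ on $[-1,1]^2$, the minimizers form a cross. The set $\{Q<q\}$ has thickness of order $q^{1/4}$ along $y=0$ and $q^{1/2}$ along $x=0$. Hence $\lambda=1/4$ and $S$ is the segment $y=0$. From any start off the cross, the basepoint converges WP1 to a point of this segment.

Gaussian steps can be kept if global steps are allowed. With $p=2$, any $\gamma>1/2$ and the weights (4b), Theorem 1 applies. Infinitely many global trials are then made, but by (14) only finitely many are accepted.

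**CONCLUSION:** For purely creeping search on analytic problems in two or more dimensions, with step pdf (2) and deterministic nonincreasing scales, convergence of the basepoint to a global minimizer can be guaranteed exactly when the tail is heavier than Gaussian. The schedules of Theorem 1 select a flattest minimizer, with no assumption on the Hessian or on the shape of the minimizing set. The results are asymptotic and give no uniform bound on the time needed to leave a local minimum. The distribution of $w_\infty$ on $S$, and an exact criterion for step laws outside the family (2), are not determined here.
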